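# Short proofs for separable quadratic problems with one or two quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the standard convex relaxation of separable quadratic problems. For one constraint without linear terms, we give a short proof of Locatelli's theorem that the relaxation has an optimal solution which solves the original problem. We assume only that the relaxation is feasible and bounded below, which is also necessary. The proof includes the existence of an optimal solution. It combines a known choice of signs with one scaling inequality, and uses no multipliers or constraint qualification. For two constraints, assuming that the optimal set of the relaxation is nonempty and bounded, we give a direct proof of a necessary and sufficient test for exactness.

*Keywords:* Quadratic problems; Convex relaxations; Hidden convexity

## 1. Introduction

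A quadratic problem with two quadratic constraints and simultaneously diagonalizable Hessians takes, in suitable coordinates, the form

$$
\begin{aligned}
\min\quad & \sum_{i=1}^n \left(\tfrac12 q_i y_i^2+c_i y_i\right)\\
& \sum_{i=1}^n \left(\tfrac12 \eta_i y_i^2+d_i y_i\right)\le u\\
& \sum_{i=1}^n \left(\tfrac12 \gamma_i y_i^2+b_i y_i\right)\le v .
\end{aligned}\tag{1}
$$

Ben-Tal and den Hertog [2] studied its convex relaxation

$$
\begin{aligned}
\min\quad & \mathbf q^T\mathbf z+\mathbf c^T\mathbf y\\
& \boldsymbol\eta^T\mathbf z+\mathbf d^T\mathbf y\le u\\
& \boldsymbol\gamma^T\mathbf z+\mathbf b^T\mathbf y\le v\\
& \tfrac12 y_i^2\le z_i\qquad i=1,\dots,n .
\end{aligned}\tag{2}
$$

For an optimal solution $(\mathbf y^*,\mathbf z^*)$ of (2), let

$$J^*=\{i:\ z_i^*>\tfrac12 (y_i^*)^2\}.$$

If $J^*=\emptyset$, then $\mathbf y^*$ solves (1). We call the relaxation *exact* when (1) and (2) have the same optimal value.

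Theorem 2.1 of Locatelli [8] states that, for a single constraint with $\mathbf d=\mathbf 0$, there is an optimal solution with $J^*=\emptyset$. Its proof simplifies the one in [2]. It uses Slater's condition, the KKT system and a separate argument for $c_i=0$, and it takes the existence of an optimal solution for granted.

Both halves of this statement can be obtained from other work.

- The passage from an optimal solution to one with $J^*=\emptyset$ follows from the sign substitution of Ben-Tal and Teboulle [3], recently generalized in [4].
- Existence, when the optimal value is finite, follows from the Frank–Wolfe theorem for convex quadratically constrained problems. Luo and Zhang [10] derive that theorem from a continuity result for systems of convex quadratic inequalities. For simultaneously diagonalizable problems with one constraint, attainment is also obtained by duality in [7].

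The simplest complete proof we know from the literature is thus the sign substitution followed by one of these existence theorems. We keep the substitution, which takes one sentence, and replace the existence theorem by the observation that dividing $z$ by four only halves $\sqrt z$. This replacement is our contribution. If existence is simply assumed, our proof reduces to the idea of [3], and we claim no improvement on that idea.

Section 2 contains this proof. Section 3 treats two constraints, again without the KKT theorem. We had access to [8] only up to the opening of its Section 3, so we take its Theorem 2.1 as the main theorem and make no claim to reproduce its later statements.

## 2. The case of one constraint

As in [8], we take $\mathbf d=\mathbf 0$. A translation of $y_i$ removes $d_i$ whenever $\eta_i\ne0$, and Remark 2.2 covers the other case. The relaxation is then

$$
\min\ \{\mathbf q^T\mathbf z+\mathbf c^T\mathbf y:\ \mathbf z\in P,\ \ \tfrac12y_i^2\le z_i,\ i=1,\dots,n\},\tag{3}
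$$

with $P=\{\mathbf z\ge\mathbf 0:\ \boldsymbol\eta^T\mathbf z\le u\}$. This is problem (8) of [8].

Besides Slater's condition, [8] assumes that no index has $q_i,\eta_i\le0$ with one inequality strict. These two assumptions do not make (3) bounded below. Both hold for

$$\mathbf q=(1,-2),\qquad \boldsymbol\eta=(-1,1),\qquad \mathbf c=\mathbf 0,\qquad u=1,$$

yet $\mathbf y=\mathbf 0$, $\mathbf z=(\tau,\tau)$ is feasible with value $-\tau$ for all $\tau\ge0$. A finite optimal value is therefore an implicit hypothesis of the theorem in [8]. We show that it is the only one needed.

Apart from Weierstrass' theorem, we use a single textbook fact: *a linear image of a polyhedron is a polyhedron, and so is closed and convex* [11, Theorem 19.3].

**Theorem 2.1.** *Let $P\subseteq\mathbb R^n_+$ be any nonempty polyhedron. If (3) is bounded below, then it has an optimal solution with $J^*=\emptyset$.*

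**Proof.** For fixed $\mathbf z\in P$, the term $c_iy_i$ attains its minimum $-\sqrt{2c_i^2z_i}$ at an endpoint of the interval $|y_i|\le\sqrt{2z_i}$, and there $\frac12y_i^2=z_i$. So, with $s(\mathbf w)=\sum_i\sqrt{2w_i}$, it suffices to show that $t-s(\mathbf w)$ attains its finite infimum $L$ on the polyhedron

$$R=\{(t,\mathbf w)=(\mathbf q^T\mathbf z,\ c_1^2z_1,\dots,c_n^2z_n):\ \mathbf z\in P\}.$$

Fix $(t^0,\mathbf w^0)\in R$. For every $(t,\mathbf w)\in R$, the point $\frac14(t,\mathbf w)+\frac34(t^0,\mathbf w^0)$ lies in $R$, and $s(\frac14\mathbf w+\frac34\mathbf w^0)\ge\frac12s(\mathbf w)$. Hence

$$4L\le t+3t^0-2s(\mathbf w).$$

On the nonempty closed subset of $R$ where $t-s(\mathbf w)\le L+1$, this gives $s(\mathbf w)\le 3t^0-3L+1$. Thus $\mathbf w$ is bounded there, and so is $t\in[L,\ L+1+s(\mathbf w)]$. The subset is compact, and the infimum is attained. □

**Remark 2.1.** If $c_i\ne0$, the minimizing $y_i$ in the first sentence of the proof is unique. Hence *every* optimal solution satisfies $J^*\subseteq\{i:c_i=0\}$, which is the other conclusion reached in [8, Section 2]. The same sentence shows that the original problem is unbounded below whenever (3) is. Since $P$ is an arbitrary polyhedron, the theorem covers any number of separable constraints without linear terms, including equalities and two-sided constraints.

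**Remark 2.2.** Exactness for one constraint persists when some indices have $\eta_i=0$ and $d_i\ne0$. If one of them has $q_i<0$, both problems are unbounded below, as we see by letting $d_iy_i\to-\infty$ with $z_i=\frac12y_i^2$. Otherwise, from any feasible point of the relaxation, lower $z_i$ to $\frac12y_i^2$ for these indices, and move the other $y_i$ to their best endpoints. Feasibility is preserved and the objective does not increase.

## 3. The case of two constraints

With two constraints, exactness can fail. Necessary and sufficient tests for the semidefinite relaxation are due to Ai and Zhang [1] and to Cheng and Martins [5]. For diagonal problems, Locatelli [9, Section 3.1] derives an explicit sufficient test from the KKT system, using Slater's condition and a perturbation of the data. The test below is essentially his. We prove it directly, together with its converse. The vector $\mathbf d$ is now arbitrary.

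**Assumption 3.1.** The optimal set of (2) is nonempty and bounded.

This holds, for instance, when (2) is feasible and some nonnegative combination of $\boldsymbol\eta$ and $\boldsymbol\gamma$ has all entries positive, because the feasible set is then compact.

Let $k$ be an index for which $(d_k,\eta_k)$ and $(b_k,\gamma_k)$ are linearly independent. Define $\mu_1,\mu_2$ by

$$(c_k,q_k)+\mu_1(d_k,\eta_k)+\mu_2(b_k,\gamma_k)=(0,0),\tag{4}$$

and for $i\neq k$ put

$$\nu_i=q_i+\mu_1\eta_i+\mu_2\gamma_i,\qquad e_i=c_i+\mu_1d_i+\mu_2b_i .$$

Let $\sigma_1,\sigma_2$ be the slacks of the two linear constraints of (2). By the independence, $\sigma_1,\sigma_2$ and the pairs $(y_i,z_i)$, $i\ne k$, form a system of affine coordinates on $\mathbb R^{2n}$. In these coordinates the objective is

$$F=\sum_{i\ne k}(\nu_iz_i+e_iy_i)+\mu_1\sigma_1+\mu_2\sigma_2-\mu_1u-\mu_2v.\tag{5}$$

We call such an index $k$ *critical* if $\mu_1$, $\mu_2$ and all $\nu_i$, $i\ne k$, are positive. In that case, let $\mathbf p^k=(\bar{\mathbf y},\bar{\mathbf z})$ be the point determined by

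$$\sigma_1=\sigma_2=0,\qquad \bar y_i=-e_i/\nu_i,\quad \bar z_i=\tfrac12\bar y_i^2\quad(i\ne k).$$

**Theorem 3.1.** *Under Assumption 3.1, the relaxation (2) fails to be exact if and only if $\bar z_k>\frac12\bar y_k^2$ holds at $\mathbf p^k$ for some critical index $k$. Then $\mathbf p^k$ is the only optimal solution of (2). Otherwise, (2) has an optimal solution with $J^*=\emptyset$.*

**Proof.** Suppose first that such a $k$ exists. Then $\mathbf p^k$ is feasible, and (5) gives

$$F-F(\mathbf p^k)=\sum_{i\ne k}\nu_i\left[\left(z_i-\tfrac12y_i^2\right)+\tfrac12(y_i-\bar y_i)^2\right]+\mu_1\sigma_1+\mu_2\sigma_2 .$$

All terms are nonnegative on the feasible set. So $\mathbf p^k$ is optimal, and every minimizing sequence converges to it. The feasible points with $\mathbf z=(\frac12y_1^2,\dots,\frac12y_n^2)$ form a closed set that excludes $\mathbf p^k$. Hence the value of (1) is strictly larger, possibly $+\infty$.

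For the rest, choose an optimal solution $(\mathbf y^*,\mathbf z^*)$ with $|J^*|$ minimal, and suppose that $J^*\ne\emptyset$. We must show that it is a point $\mathbf p^k$ as in the statement. We use the following observation.

> $(*)$ There is no unbounded continuous path from $(\mathbf y^*,\mathbf z^*)$ along which both linear constraints hold, $F$ does not exceed the optimal value, and $z_i=\frac12y_i^2$ for all $i\notin J^*$.

Indeed, such a path consists of optimal solutions up to and including the first time that an inequality indexed by $J^*$ becomes active. That time exists by Assumption 3.1, and it gives an optimal solution with a smaller $J^*$.

If $|J^*|\ge2$, the indices in $J^*$ carry at least four variables. Some nonzero direction in these variables leaves $F,\sigma_1,\sigma_2$ constant, contradicting $(*)$. So $J^*=\{k\}$.

By $(*)$ again, no nonzero $\mathbf h\in\mathbb R^2$ has a nonpositive inner product with all three vectors in (4). Therefore $(d_k,\eta_k)$ and $(b_k,\gamma_k)$ are independent, since otherwise we could take $\mathbf h$ orthogonal to both, with a suitable sign. Now take $\mathbf h$ whose inner products with these two vectors are $-1$ and $0$. Its inner product with $(c_k,q_k)$ is $\mu_1$, so $\mu_1>0$. By symmetry, $\mu_2>0$.

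The constraint $\frac12y_k^2\le z_k$ is inactive near $(\mathbf y^*,\mathbf z^*)$. Hence (5) forces $\sigma_1=\sigma_2=0$ at this point, and each $y_i^*$, $i\ne k$, is a local minimizer of $\frac12\nu_iy_i^2+e_iy_i$. This polynomial is not identically zero. Otherwise we could send $y_i$ to infinity with $z_i=\frac12y_i^2$, keeping the other affine coordinates fixed, against $(*)$. So $\nu_i>0$ and $y_i^*=-e_i/\nu_i$. Thus $k$ is critical and $(\mathbf y^*,\mathbf z^*)=\mathbf p^k$, with $\bar z_k>\frac12\bar y_k^2$. □

**Remark 3.1.** Boundedness cannot be dropped from Assumption 3.1. The problem $\min\{-y:\ -\frac12y^2\le-2,\ y\le1\}$ has value $2$, while its relaxation has value $-1$. Its only index has $\mu_1=0$ and is not critical.
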